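# Learning truncated Gaussians at any survival probability via self-concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a $d$-dimensional Gaussian from samples that are observed only when they fall in a convex set, given by a membership oracle. Known guarantees in the oracle model scale at least as $1/\alpha$, where $\alpha$ is the probability of the set. This is $2^d$ already for an orthant. We remove the dependence on $\alpha$. An inexact proximal Newton method learns the truncated distribution to total variation distance $\epsilon$ from an optimal $O(d^2/\epsilon^2)$ samples, in time polynomial in $d$ and $1/\epsilon$ alone. For $\epsilon\le 1/d$, the same method recovers the untruncated Gaussian from a number of samples that is optimal, up to a universal constant, for every convex set and every Gaussian. Without convexity, $\Omega(1/\alpha)$ queries are necessary.

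## 1 Introduction

Truncated samples arise whenever a measurement is recorded only if it passes a test, such as an instrument range, an eligibility rule or a sign constraint. Their analysis goes back to Galton, Pearson and Fisher. Efficient algorithms in high dimension began with Daskalakis et al. (2018).

We study the basic Gaussian model. Let $x_1,\dots,x_n$ be independent draws from $\mathcal N(\mu,\Sigma)$ conditioned on a *survival set* $S\subseteq\mathbb R^d$. Both $\mu$ and $\Sigma\succ0$ are unknown, and we may ask whether any given point lies in $S$. The Gaussian measure of $S$ is the *survival probability* $\alpha$.

For $\theta=(A,b)$, write $\theta(x)=b^\top x-\frac12x^\top Ax$. Maximum likelihood estimation is the convex problem

$$\inf_{A\succ0,\ b}\Big\{F(\theta):=\log\int_S e^{\theta(x)}\,dx-\frac1n\sum_{i=1}^n\theta(x_i)\Big\}.\tag{1}$$

Daskalakis et al. (2018) showed that $\tilde O(d^2/\epsilon^2)$ samples and polynomial time suffice when $\alpha$ is a constant. Lee, Wibisono and Zampetakis (2023) extended this to exponential families, and Karatapanis, Kontonis and Tzamos (2025) obtained running time polynomial in $1/\alpha$. These methods simulate the truncated law by rejection, so their cost bounds are at least of order $1/\alpha$. In high dimension this is a severe restriction, since one mild constraint per coordinate can make $\alpha$ exponentially small.

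Other work treats unknown sets (Kontonis, Tzamos and Zampetakis 2019; Lee, Mehrotra and Zampetakis 2024). For structured sets, score matching and moment methods avoid the integral in (1) (Yu, Drton and Shojaie 2019; Liu et al. 2026; arXiv:2612.08812). To our knowledge, it has remained open whether small survival probability is an obstacle for general convex sets.

We show that it is not, and we identify the quantity that takes its place. Our contributions are:

- **(i)** We learn the truncated distribution from an optimal $O(d^2/\epsilon^2)$ samples in $\mathrm{poly}(d,1/\epsilon)$ time (Theorem 3). Neither bound depends on $\alpha$, $\mu$, $\Sigma$ or the shape of $S$, even logarithmically. No such result holds for non-convex sets (Proposition 1).
- **(ii)** We determine the sample complexity of recovering $\mathcal N(\mu,\Sigma)$ itself, instance by instance, and attain it efficiently (Theorem 4). It is polynomial exactly when $S$ contains a ball of inverse-polynomial radius at polynomial distance from $\mu$, in the Mahalanobis metric (Proposition 2).

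## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb B(z,r)$ for a Euclidean ball. Except in Proposition 1, $S$ is closed and convex with nonempty interior. Running time counts real arithmetic operations, random draws and membership queries.

**Problem reformulation.** We identify $\theta$ with the polynomial $\theta(x)=\langle\theta,T(x)\rangle$, where $T(x)=(-xx^\top/2,\ x)$. These polynomials form a space of dimension $m=d(d+3)/2$. Let $\Theta=\{(A,b):A\succ0\}$. For $\theta\in\Theta$, let $N_\theta=\mathcal N(A^{-1}b,A^{-1})$, and let $P_\theta$ be $N_\theta$ conditioned on $S$. The true parameter is $\theta^*$.

With $\psi(\theta)=\log\int_Se^{\theta(x)}dx$ and $\bar T=\frac1n\sum_iT(x_i)$, we have

$$F(\theta)=\psi(\theta)-\langle\bar T,\theta\rangle,\qquad \nabla\psi(\theta)=\mathbb E_{P_\theta}T,\qquad H_\theta:=\nabla^2\psi(\theta)=\mathrm{Cov}_{P_\theta}T\succ0.$$

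The *local norm* is given by $\|v\|_\theta^2=\langle v,H_\theta v\rangle=\mathrm{Var}_{P_\theta}\,v(X)$, and $\|\cdot\|_\theta^*$ is its dual. Local norms and differences of $F$ are invariant under affine changes of $x$.

We use four known facts.

- **F1** (Bourgain 1991; Carbery and Wright 2001). If $X$ is log-concave and $f$ is a polynomial of degree at most two, then $\|f(X)\|_{L^4}\le C\|f(X)\|_{L^2}$.
- **F2** (Lovász and Vempala 2007, Theorem 5.14). Let $p$ be a log-concave density on $\mathbb R^d$ with mean $a$ and covariance $\Gamma$. Then $\sup p\le(Cd)^{d/2}(\det\Gamma)^{-1/2}$, and $p\ge e^{-Cd}\sup p$ on $a+\Gamma^{1/2}\mathbb B(0,1/9)$.
- **F3** (Dyer, Frieze and Kannan 1991; Kannan, Lovász and Simonovits 1997). Let a convex body $\mathcal K\subset\mathbb R^k$ with $\mathbb B(0,r)\subseteq\mathcal K\subseteq\mathbb B(0,R)$ be given by a membership oracle. One can sample within total variation $\delta$ of the uniform law on $\mathcal K$ in time $\mathrm{poly}(k,\log(R/r),1/\delta)$.
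- **F4** (Brascamp and Lieb 1976). If $P$ is $\mathcal N(0,I)$ conditioned on a convex set, then $\mathrm{Var}_Pf\le\mathbb E_P|\nabla f|^2$. In particular, the covariance of $P$ is at most $I$.

**Definition 1** (Nesterov and Nemirovskii 1994). A smooth convex function $\psi$ is *$M$-self-concordant* on $\Theta$ if $|\nabla^3\psi(\theta)[u,v,w]|\le2M\|u\|_\theta\|v\|_\theta\|w\|_\theta$ for all $\theta\in\Theta$ and all $u,v,w$.

**Lemma 1.** *There is a universal $M\ge1$ such that $\psi$ is $M$-self-concordant for every convex $S$. Moreover, for $\theta,\theta+v\in\Theta$ and $r=\|v\|_\theta$:*

*(a)* $\mathrm{KL}(P_\theta\|P_{\theta+v})=\psi(\theta+v)-\psi(\theta)-\langle\nabla\psi(\theta),v\rangle\ge r^2/(2+2Mr)$.

*(b) If $Mr\le\frac12$, then this divergence is at most $r^2$, the norms $\|\cdot\|_\theta$ and $\|\cdot\|_{\theta+v}$ agree within a factor of two, and*
$$\|\nabla\psi(\theta+v)-\nabla\psi(\theta)-H_\theta v\|^*_\theta\le2Mr^2.$$

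*(c)* $c\min\{1,r\}\le\mathrm{TV}(P_\theta,P_{\theta+v})\le Cr$.

For linear sufficient statistics, self-concordance of the log-partition function is due to Bubeck and Eldan (2015). All our proofs are in the supplementary material.

## 3 The estimator in brief

Earlier analyses compare $H_\theta$ with the Fisher information of the untruncated Gaussian, which loses a power of $\alpha$. We measure every error in the local norm instead, where Lemma 1 has no dependence on $S$.

We first change coordinates so that the sample has mean $0$ and covariance $I$, and we start from $\theta_0=(I,0)$. The function $F$ is not a barrier for $\Theta$, and the infimum in (1) need not be attained. For example, a Gaussian conditioned on a distant half-line is nearly exponential, which corresponds to $A=0$. We therefore impose the constraint inside the Newton step.

Given estimates $g$ of $\nabla F(\theta_t)$ and $\hat H$ of $H_{\theta_t}$, we approximately solve

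$$\min\big\{Q(v):=\langle g,v\rangle+\tfrac12\langle v,\hat Hv\rangle\ :\ \theta_t+v\in\overline\Theta\big\}\tag{2}$$

and take the damped step

$$\theta_{t+1}=\theta_t+\tau v,\qquad \tau=\frac1{8(1+M\lambda)},\qquad\lambda=\langle v,\hat Hv\rangle^{1/2}.\tag{3}$$

Since $\tau\le1/8$, we have $A_{t+1}\succeq\frac78A_t$. Hence all iterates lie in $\Theta$.

## 4 Inexact evaluations in (2)

The gradient and Hessian are integrals over $S$, so we estimate them by simulation.

**Definition 2.** A triple $(g,\hat H,v)$ is *$\eta$-accurate at $\theta$* if

$$\|g-\nabla F(\theta)\|_\theta^*\le\eta,\qquad\tfrac12H_\theta\preceq\hat H\preceq2H_\theta,$$

and $v$ is feasible for (2) at $\theta$, with $Q(v)$ within $\eta^2$ of the minimum.

Sampling from a convex body requires an inner and an outer ball, and we are given neither. The data supply the inner ball, and the damping supplies the outer one. All that we need from the data is a bound on

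$$\zeta:=\|\nabla F(\theta^*)\|_{\theta^*}^*,\qquad\text{which satisfies}\qquad\mathbb E\zeta^2=m/n.\tag{4}$$

**Theorem 1.** *Suppose $\zeta\le c_0$, a small universal constant, and use the coordinates of Section 3. Let $\theta=(A,b)$ satisfy $F(\theta)\le F(\theta_0)+1$ and $A\succeq(7/8)^KI$. For $\eta,\delta\in(0,\frac12)$, an $\eta$-accurate triple at $\theta$ can be computed with probability $1-\delta$ in time $\mathrm{poly}(d,K,1/\eta,1/\delta)$.*

## 5 Inexact Newton for the truncated likelihood

> **Algorithm 1**
>
> 1. Standardize the sample. Set $\theta_0=(I,0)$, $\eta=m/n$ and $K=\lceil C(d\log(2d)+\log n)\rceil$.
> 2. For $t=0,\dots,K-1$, compute a triple at $\theta_t$ by Theorem 1 with $\delta=1/(100K)$, and apply (3). Abort if the time bound of Theorem 1 is exceeded.
> 3. Return $\hat\theta=\theta_K$, in the original coordinates.

Damped proximal Newton steps for self-concordant functions were analyzed by Tran-Dinh, Kyrillidis and Cevher (2015). Kyrillidis et al. (2014) allowed inexact subproblem solutions by converting objective error into local-norm error. We use that conversion, and we also let the gradient and Hessian be inexact. Badenbroek and de Klerk (2022) used sampled derivatives for the entropic barrier.

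**Theorem 2 (Global convergence).** *Suppose $G_t:=F(\theta_t)-\inf F$ is finite and all triples are $\eta$-accurate, with $\eta\le1/(16M)$. Then*

$$G_{t+1}\le\max\Big\{G_t-\frac1{2816M^2},\ \ \frac{79}{80}G_t+\frac{\eta^2}2\Big\}.$$

*Consequently $G_t\le G_0+1$ for all $t$, and $G_t\le41\eta^2$ for $t\ge C(G_0+\log(1/\eta))$.*

### Statistical rate of Algorithm 1

We pass from optimization error to estimation error by localizing in the local norm, as in Ostrovskii and Bach (2021).

**Theorem 3.** *For every convex $S$, every $\theta^*\in\Theta$ and $n\ge Cd^2$, Algorithm 1 runs in time $\mathrm{poly}(n)$. With probability at least $0.95$,*

$$\mathrm{KL}(P_{\theta^*}\|P_{\hat\theta})\le\frac{Cd^2}n\qquad\text{and}\qquad\mathrm{TV}(P_{\theta^*},P_{\hat\theta})\le\frac{Cd}{\sqrt n}.$$

*Conversely, fix any convex $S$ and $\epsilon\le c$. An estimator that learns every $P_\theta$ to total variation $\epsilon$ with probability $0.9$ needs $n\ge cd^2/\epsilon^2$.*

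### The role of convexity

**Proposition 1.** *Let $\alpha<1/9$. Suppose an algorithm achieves $\mathrm{TV}(P_{\theta^*},P_{\hat\theta})\le c$ with probability $0.9$ whenever $S\subset\mathbb R$ is a finite union of intervals with survival probability at least $\alpha$. Then it makes at least $1/(25\alpha)$ membership queries in the worst case, whatever its sample size.*

## 6 Application to recovering the untruncated Gaussian

Recovering $N_{\theta^*}$ requires extrapolation beyond $S$, so its cost must depend on the instance. A thin slab, for example, reveals little about the variance across it.

Let $H=H_{\theta^*}$ and $J=\mathrm{Cov}_{N_{\theta^*}}T$ be the Fisher information matrices with and without truncation. Define

$$D=\mathrm{tr}(H^{-1}J),\qquad\Lambda=\lambda_{\max}(H^{-1}J),\qquad\text{so that}\quad\Lambda\le D\le m\Lambda.$$

**Theorem 4.** *For every convex $S$, every $\theta^*\in\Theta$ and $\epsilon\le c$:*

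*(i) If $n\ge C(D/\epsilon^2+d^2\sqrt\Lambda/\epsilon)$, Algorithm 1 achieves $\mathrm{TV}(N_{\theta^*},N_{\hat\theta})\le\epsilon$ with probability at least $0.95$. For $\epsilon\le1/d$, it suffices that $n\ge CD/\epsilon^2$.*

*(ii) Suppose an estimator, given $n$ samples from $P_\theta$, learns $N_\theta$ to total variation $\epsilon$ with probability $0.9$ for every $\theta$ with $\mathrm{TV}(N_\theta,N_{\theta^*})\le C\epsilon$. Then $n\ge cD/\epsilon^2$, even if the estimator knows $S$ and $\theta^*$.*

The algorithm does not need to know $D$. Up to polynomial equivalence, $D$ has a simple geometric description.

**Proposition 2.** *Choose coordinates in which $N_{\theta^*}=\mathcal N(0,I)$. Let $\rho^2$ be the smallest eigenvalue of the covariance of $P_{\theta^*}$. Then*

$$c\rho^{-4}\le\Lambda\le Cd^6\rho^{-6}.$$

*If $S\supseteq\mathbb B(z,r)$ with $r\le1$, then $\rho\ge cr/(d+|z|^2)$. Conversely, $S\supseteq\mathbb B(a,\rho/9)$ for some $a$ with $|a|\le Cd/\rho$.*

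Thus polynomially many samples suffice exactly when $S$ contains a ball of inverse-polynomial radius at polynomial distance. In that case polynomial time suffices as well.

As an example, take $\mathcal N(0,I)$ and the positive orthant, so that $\alpha=2^{-d}$. Then $P_{\theta^*}$ is a product of half-normal laws. It has an orthonormal basis of centered quadratics, each involving at most two coordinates and having universally bounded coefficients. The quantity $D$ is the sum of their Gaussian variances, so $D=O(d^2)$. For $\epsilon\le1/d$, this truncation costs only a constant factor in the number of observed samples.

For boxes and similar sets, no oracle is needed.

**Corollary 1.** *Let $S$ be an intersection of $k$ halfspaces with known normals and unknown offsets. With $O(k/\epsilon)$ additional samples, the total variation guarantees of Theorems 3 and 4(i) at accuracy $\epsilon$ hold with probability $0.9$, in polynomial time. In Theorem 3, the output is conditioned on an estimate of $S$.*

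**Table 1.** Guarantees for survival sets given by a membership oracle.

| | Daskalakis et al. (2018) | Karatapanis et al. (2025) | This work |
|---|---|---|---|
| Survival set | arbitrary | arbitrary | convex |
| Truncated law in polynomial time | constant $\alpha$ | $\alpha\ge1/\mathrm{poly}(d)$ | every $\alpha>0$ |
| Untruncated law in polynomial time | constant $\alpha$ | $\alpha\ge1/\mathrm{poly}(d)$ | whenever polynomially many samples suffice |

## 7 Discussion

Algorithm 1 takes only $O(d\log(2d)+\log n)$ Newton steps, but the polynomial in Theorem 1 is large. We chose the sampler to keep the proof short and have not optimized it. The bounds of Theorem 4 match for $\epsilon\le1/d$. For larger $\epsilon$, we do not know whether the term $d^2\sqrt\Lambda/\epsilon$ is necessary. It would also be interesting to tolerate corrupted samples without reintroducing a dependence on $\alpha$.

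## Supplementary material

### A. Proof of Lemma 1

The derivative $\nabla^3\psi(\theta)[u,v,w]$ is the mixed third central moment of $u(X),v(X),w(X)$ under $P_\theta$. This law is log-concave, so Hölder's inequality and F1 give self-concordance with a universal $M$.

The next estimates are standard. We derive them to confirm that no barrier property is needed. Let $v\ne0$ and $r(t)=\|v\|_{\theta+tv}$ for $t\in[0,1]$. Then $|(1/r(t))'|\le M$, so

$$\frac r{1+Mrt}\le r(t)\le\frac r{1-Mrt},$$

where the upper bound requires $Mrt<1$. The divergence equals $\int_0^1(1-t)r(t)^2dt$. It is therefore at least

$$M^{-2}\big(Mr-\log(1+Mr)\big)\ge\frac{r^2}{2+2Mr},$$

which proves (a).

For $Mr\le\frac12$, the divergence is at most $M^{-2}(-Mr-\log(1-Mr))\le r^2$. Also $|\frac d{dt}\log\|u\|_{\theta+tv}|\le Mr(t)$, so $\|u\|_{\theta+tv}$ is within a factor $(1-Mrt)^{-1}\le2$ of $\|u\|_\theta$. By Taylor's formula, the pairing of the gradient remainder with $u$ is at most

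$$2Mr^2\|u\|_\theta\int_0^1\frac{1-t}{(1-Mrt)^3}\,dt=\frac{Mr^2}{1-Mr}\|u\|_\theta.$$

This proves (b).

The upper bound in (c) follows from (b) and Pinsker's inequality when $Mr\le\frac12$, and is trivial otherwise. For the lower bound, $\ell=\log(dP_{\theta+v}/dP_\theta)$ is a quadratic on $S$ with $\mathbb E_{P_\theta}\ell^2\ge r^2$. By F1 and the Paley–Zygmund inequality, $P_\theta(|\ell|\ge r/2)\ge c$. Hence $\mathrm{TV}=\frac12\mathbb E_{P_\theta}|e^\ell-1|\ge c(1-e^{-r/2})$. ∎

### B. Three auxiliary lemmas

**Lemma 2.** *Let $X$ have log-concave density $p$ and mean $a$. Suppose $p\ge e^{-L}\sup p$ on $\mathbb B(z,r)$, with $L\ge d$. Put $t=1/(2L)$ and $y=(1-t)a+tz$. If $f$ has degree at most two and $\sigma^2=\mathrm{Var}f(X)$, then*

$$|\nabla f(y)|\le C(L/r)\sigma,\qquad\|\nabla^2f\|\le C(L/r)^2\sigma.$$

*Proof.* For $|w|\le tr$, let $z'=z+w/t$ and $Y=(1-t)X+tz'$. The density of $Y$ at $(1-t)x+tz'$ is $(1-t)^{-d}p(x)\le2p(x)$. By log-concavity,

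$$p((1-t)x+tz')\ge p(x)^{1-t}p(z')^t\ge e^{-1/2}p(x).$$

So $Y$ has density at most $4p$, and $|\mathbb Ef(Y)-\mathbb Ef(X)|\le4\sigma$.

Since $f$ is quadratic, $\mathbb Ef(Y)$ equals $f(y+w)$ plus a term independent of $w$. Hence $|f(y+w)-f(y)|\le8\sigma$ for all $|w|\le tr$. Taking the odd and even parts in $w$ gives the two bounds. ∎

**Lemma 3.** *Suppose $\beta:=\|\nabla F(\theta)\|^*_\theta\le1/(8M)$. Then $\inf F\ge F(\theta)-\beta^2$. If $F(\theta')\le F(\theta)+\gamma$ with $\gamma\ge0$, then $\|\theta'-\theta\|_\theta\le4\beta+2\sqrt\gamma+8M\gamma$.*

*Proof.* Let $r=\|\theta'-\theta\|_\theta$. By Lemma 1(a), $F(\theta')-F(\theta)\ge r^2/(2+2Mr)-\beta r$. This is at least $r^2/4-\beta r$ if $Mr\le1$, and at least $r/(8M)$ otherwise. Both claims follow. ∎

**Lemma 4.** *Suppose $\zeta\le c_0$. In the coordinates of Section 3, $S\supseteq\mathbb B(0,1/20)$ and $G_0\le Cd\log(2d)$. Every $\theta=(A,b)$ with $F(\theta)\le F(\theta_0)+1$ satisfies $\|A\|+|b|\le W:=Cd^4$.*

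*Proof.* Let $a$ and $\Gamma$ be the mean and covariance of $P_{\theta^*}$. By the definition of $\zeta$, the sample mean and true mean of every quadratic differ by at most $\zeta$ standard deviations. Apply this to $\langle u,x-a\rangle$ and to its square, for a unit vector $u$. With $\sigma^2=u^\top\Gamma u$, F1 gives

$$|\langle u,a\rangle|\le\zeta\sigma,\qquad|1+\langle u,a\rangle^2-\sigma^2|\le C\zeta\sigma^2.$$

For small $c_0$, it follows that $\frac12I\preceq\Gamma\preceq2I$ and $|a|\le1/100$. By F2, the density $p$ of $P_{\theta^*}$ is at least $e^{-Cd}\sup p$ on $\mathbb B(a,1/13)$. This ball therefore lies in $S$, and it contains $\mathbb B(0,1/20)$.

On $S$, the density of $P_{\theta_0}$ is at least the standard Gaussian density. By F2,

$$\mathrm{KL}(P_{\theta^*}\|P_{\theta_0})\le\log\sup p+\tfrac d2\log(2\pi)+\tfrac12\mathbb E|X|^2\le Cd\log(2d).$$

Lemma 1(a) gives $\|\theta_0-\theta^*\|_{\theta^*}\le Cd\log(2d)$. Hence

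$$F(\theta_0)-F(\theta^*)\le\mathrm{KL}(P_{\theta^*}\|P_{\theta_0})+\zeta\|\theta_0-\theta^*\|_{\theta^*}\le Cd\log(2d).$$

Lemma 3 at $\theta^*$ now bounds $G_0$. With the triangle inequality, it also gives $\|\theta-\theta_0\|_{\theta^*}\le Cd\log(2d)$. Apply Lemma 2 to $f=\theta-\theta_0$, with $z=a$, $r=1/13$ and $L=Cd$. We obtain $\|A-I\|+|b|\le Cd^3\log(2d)$. ∎

### C. Proof of Theorem 1

**Moments under $P_\theta$.** In these coordinates $F(\theta)=\psi(\theta)+\frac12\mathrm{tr}A$. Thus

$$\psi(\theta)\le F(\theta_0)+1\le\tfrac d2\log(2\pi e)+1.$$

By Lemma 4, $|\theta(z)|\le W$ on $\mathbb B(0,1/20)\subseteq S$. For $x\in S$ and $z$ in this ball, concavity gives $\theta((x+z)/2)\ge(\theta(x)-W)/2$. Integrating over these midpoints,

$$e^{\psi(\theta)}\ge\mathrm{vol}\,\mathbb B(0,1/40)\cdot e^{(\theta(x)-W)/2}.$$

Hence $\theta(x)\le CW$ on $S$.

For the lower tail, use $\theta(x)/2\le\theta(x/2)$ and $S/2\subseteq S$. These give $\mathbb E_{P_\theta}e^{-\theta(X)/2}\le2^d$. Together, the two bounds yield

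$$\mathbb E_{P_\theta}\theta(X)^2\le CW^2.\tag{5}$$

With $\kappa=(8/7)^K$, the assumption $A\succeq I/\kappa$ also implies

$$|x|^2\le4\kappa^2W^2-4\kappa\,\theta(x)\quad\text{for all }x.\tag{6}$$

**Sampling.** We use a standard lifting. For an integer $s\ge CW^2$, let

$$\mathcal K=\{(x,y)\in S\times\mathbb R^s:\ |y|\le1+\theta(x)/s\}.$$

This set is convex, and one query to $S$ decides membership in it. It contains the ball of radius $1/20$ about the origin. On $\mathcal K$ we have $-s\le\theta(x)\le CW$, so by (6) it lies in a ball of radius $\mathrm{poly}(\kappa,s)$.

The $x$-marginal of the uniform law on $\mathcal K$ is $P_\theta$ reweighted by

$$h=e^{-\theta}(1+\theta/s)_+^s\in[0,1].$$

Where $|\theta|\le s$, we have $h\ge(1-\theta^2/s^2)^s\ge1-\theta^2/s$. Elsewhere $h\ge1-\theta^2/s$ holds trivially. By (5), the marginal is within total variation $\mathbb E(1-h)\le CW^2/s$ of $P_\theta$. Hence F3 lets us sample within any distance $\delta'$ of $P_\theta$ in time $\mathrm{poly}(d,K,1/\delta')$.

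**Gradient and Hessian.** Let $Z=H_\theta^{-1/2}(T(X)-\nabla\psi(\theta))$ with $X\sim P_\theta$. By F1, $\mathbb E|Z|^4\le Cm^2$. For $n'$ independent copies,

$$\mathbb E|\bar Z|^2=\frac m{n'},\qquad\mathbb E\Big\|\frac1{n'}\sum_iZ_iZ_i^\top-I\Big\|_F^2\le\frac{Cm^2}{n'}.$$

Take $n'=\lceil Cm^2/(\eta^2\delta)\rceil$. By Markov's inequality, with probability $1-\delta/2$ we have $|\bar Z|\le\eta$ and the Frobenius norm above is at most $1/4$.

Let $g$ be the mean of $T$ over the draws minus $\bar T$, and let $\hat H$ be the covariance of $T$ over the draws. These then satisfy Definition 2. Using the approximate sampler with $\delta'=\delta/(2n')$ adds at most $\delta/2$ to the failure probability.

**The subproblem.** Write $\Pi$ for a sufficiently large polynomial in $d$ and $K$. By (5) and (6), $\mathbb E_{P_\theta}|X|^4\le e^\Pi$. Hence $|g|$ and $\|\hat H\|$ are at most $e^{O(\Pi)}$.

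The density of $P_\theta$ is at least $e^{-W-Cd}$ on $\mathbb B(0,1/20)$. Lemma 2, applied to the uniform law on that ball, then gives $\hat H\succeq e^{-O(\Pi)}I$. So the minimizer of (2) has norm at most $e^{O(\Pi)}$.

The feasible set contains the ball of radius $1/\kappa$ about $0$, and it has an efficient separation oracle. The ellipsoid method therefore finds a feasible $\eta^2$-minimizer in time $\mathrm{poly}(d,K,\log(1/\eta))$. ∎

### D. Proof of Theorem 2

Write $\theta=\theta_t$. Let $v^\circ$ be the exact minimizer of (2), and let $\Delta=-Q(v^\circ)\ge0$. Every feasible $u$ satisfies

$$Q(u)-Q(v^\circ)\ge\tfrac12\langle u-v^\circ,\hat H(u-v^\circ)\rangle.$$

Taking $u=0$ and $u=v$ gives $\lambda\le\sqrt{2\Delta}+\sqrt2\,\eta$.

We have $\|v\|_\theta\le\sqrt2\lambda$, so $M\|\tau v\|_\theta\le\frac12$. Use Lemma 1(b), the bound $\tau\le\frac18$, and $\sqrt2\eta\lambda\le\lambda^2/4+2\eta^2$. They give

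$$G_{t+1}-G_t\le\tau\big(\langle g,v\rangle+\sqrt2\eta\lambda+2\tau\lambda^2\big)\le\tau\big(Q(v)+2\eta^2\big)\le-\tau(\Delta-3\eta^2).\tag{7}$$

**Case $\Delta>1/(64M^2)$.** Here $\eta^2\le\Delta/4$ and $\lambda\le3\sqrt\Delta$, so $1+M\lambda\le11M\sqrt\Delta$. By (7), the gap decreases by at least $\sqrt\Delta/(352M)\ge1/(2816M^2)$.

**Case $\Delta\le1/(64M^2)$.** Here $M\lambda\le1$, so $\tau\ge1/16$. We bound $G_t$ in terms of $\Delta$.

Let $\theta+u\in\Theta$, $r=\|u\|_\theta$ and $s=1/(4+4Mr)$. The point $su$ is feasible, so $Q(su)\ge-\Delta$. This gives $\langle g,u\rangle\ge-\Delta/s-sr^2$. By Lemma 1(a),

$$F(\theta+u)-F(\theta)\ge-4\Delta-\beta r+\frac{r^2}{4+4Mr},\qquad\beta:=4M\Delta+\eta\le\frac1{8M}.$$

The last two terms sum to at least $0$ if $Mr\ge1$, and to at least $-2\beta^2$ otherwise. Therefore $G_t\le4\Delta+2\beta^2\le5\Delta+4\eta^2$. By (7),

$$G_{t+1}\le G_t-\frac\Delta{16}+\frac38\eta^2\le\frac{79}{80}G_t+\frac{\eta^2}2.$$

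Finally, consider $(G_t-40\eta^2)_+$. Each step reduces it to zero, decreases it by a universal constant, or multiplies it by at most $79/80$. Since $40\eta^2\le1$, both consequences follow. ∎

### E. Proofs of Theorems 3 and 4

**Upper bound in Theorem 3.** By (4), $\zeta^2\le100m/n$ with probability $0.99$. For $n\ge Cd^2$, this gives $\zeta\le c_0$, and also $\eta\le1/(16M)$.

As long as the triples are accurate, Theorem 2 gives $F(\theta_t)\le F(\theta_0)+1$, and $A_t\succeq(7/8)^tI$. So Theorem 1 applies at the next step. By induction, all $K$ triples are accurate except with probability $0.01$. Lemma 4 and Theorem 2 then give

$$F(\hat\theta)\le\inf F+41\eta^2.\tag{8}$$

Lemma 3 at $\theta^*$ yields $\|\hat\theta-\theta^*\|_{\theta^*}\le C(\zeta+\eta)\le Cd/\sqrt n$. Lemma 1(b) and (c) complete the proof.

**Two facts about $J$.** Let $\|v\|_J^2=\langle v,Jv\rangle$. This is the local norm at $\theta^*$ for the set $\mathbb R^d$, so Lemma 1 applies to it. In coordinates where $N_{\theta^*}=\mathcal N(0,I)$,

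$$\|(A,b)\|_J^2=\tfrac12\|A\|_F^2+|b|^2.\tag{9}$$

First, (9) shows that $\theta^*+v\in\Theta$ whenever $\|v\|_J\le\frac12$.

Second, $D\ge m/4$. To see this, let $a$ be the mean of $P_{\theta^*}$ and let $f=\frac12(x-a)^\top A(x-a)$. By F4 and (9),

$$\|f\|_{\theta^*}^2\le\mathbb E|A(X-a)|^2\le\|A\|_F^2\le2\|f\|_J^2.$$

These polynomials form a subspace of dimension $d(d+1)/2\ge m/2$. So at least $m/2$ eigenvalues of $H^{-1}J$ are at least $\frac12$.

**Theorem 4(i).** Since $D\ge m/4$, the hypothesis implies $n\ge Cd^2$, and the argument for (8) applies. Let $u=-H^{-1}\nabla F(\theta^*)$. Then $\|u\|_{\theta^*}=\zeta$ and $\mathbb E\|u\|_J^2=D/n$. With probability $0.99$, $\|u\|_J\le10\sqrt{D/n}\le\frac12$, so $\tilde\theta=\theta^*+u$ lies in $\Theta$.

We have

$$\nabla F(\tilde\theta)=\nabla\psi(\theta^*+u)-\nabla\psi(\theta^*)-Hu.$$

Lemma 1(b) gives $\|\nabla F(\tilde\theta)\|^*_{\tilde\theta}\le4M\zeta^2$. Lemma 3 at $\tilde\theta$, together with (8) and Lemma 1(b), gives $\|\hat\theta-\tilde\theta\|_{\theta^*}\le C(\zeta^2+\eta)\le Cm/n$. Hence

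$$\|\hat\theta-\theta^*\|_J\le10\sqrt{D/n}+C\sqrt\Lambda\,m/n.$$

Lemma 1(c) converts this to total variation. If $\epsilon\le1/d$, then $d\le C\sqrt D$ and $\Lambda\le D$ give $d^2\sqrt\Lambda/\epsilon\le CD/\epsilon^2$.

**Theorem 4(ii).** We use Assouad's method. Choose a basis $u_1,\dots,u_m$ that is $H$-orthonormal and $J$-orthogonal, so that $\sum_i\|u_i\|_J^2=D$. For $\omega\in\{\pm1\}^m$, put

$$\theta_\omega=\theta^*+h\sum_i\omega_iu_i,\qquad h=C_1\epsilon/\sqrt D.$$

Then $\|\theta_\omega-\theta^*\|_J=C_1\epsilon$ and $\|\theta_\omega-\theta^*\|_{\theta^*}\le2C_1\epsilon$. For small $\epsilon$, all vertices lie in $\Theta$ and in the stated neighborhood. Their local norms, with or without truncation, are within a factor of two of those at $\theta^*$.

Suppose $nh^2\le1/32$. By Lemma 1(b), the truncated laws at adjacent vertices have divergence at most $16h^2$. Their $n$-fold products are therefore within total variation $\frac12$. For uniform $\omega$, any guess $\hat\omega$ errs in each coordinate with probability at least $\frac14$. So the loss

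$$\mathcal R=D^{-1}\sum_i\|u_i\|_J^2\,\mathbf 1\{\hat\omega_i\ne\omega_i\}\in[0,1]$$

has mean at least $\frac14$.

Now let $N_{\theta_{\hat\omega}}$ be the vertex closest to the estimate in total variation. When the estimator succeeds, $\mathrm{TV}(N_{\theta_{\hat\omega}},N_{\theta_\omega})\le2\epsilon$. Lemma 1(c) then gives

$$4C_1^2\epsilon^2\mathcal R=\|\theta_{\hat\omega}-\theta_\omega\|_J^2\le C_2^2\epsilon^2,$$

where $C_2$ does not depend on $C_1$. With $C_1=2C_2$, we get $\mathbb E\mathcal R\le\frac1{16}+\frac1{10}<\frac14$, a contradiction. Hence $n>1/(32h^2)\ge cD/\epsilon^2$.

**Lower bound in Theorem 3.** Take $N_{\theta^*}=\mathcal N(z,\sigma^2I)$ with $z$ interior to $S$. In coordinates that standardize this Gaussian, $S$ increases to $\mathbb R^d$ as $\sigma\to0$, so $H\to J$. Fix $\sigma$ with $H\succeq J/2$.

Repeat the preceding argument with $H,m,P_\theta$ in place of $J,D,N_\theta$. The vertices lie in $\Theta$ because $\|\theta_\omega-\theta^*\|_J\le\sqrt2C_1\epsilon$. This gives $n\ge cm/\epsilon^2$. ∎

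### F. Proof of Proposition 2

Let $a$ and $p$ be the mean and density of $P_{\theta^*}$. By F4, $\rho\le1$. By F2, $p\ge e^{-Cd}\sup p$ on $\mathbb B(a,\rho/9)$, so this ball lies in $S$. If $a\ne0$, the values of $\log p$ at $a\pm\rho a/(9|a|)$ differ by $2\rho|a|/9$. Hence $|a|\le Cd/\rho$.

Let $f$ be a quadratic with $\|f\|_{\theta^*}=1$. Lemma 2 gives $|\nabla f(a)|\le Cd/\rho$ and $\|\nabla^2f\|\le Cd^2/\rho^2$. Therefore $|\nabla f(0)|\le Cd^3/\rho^3$, and (9) yields $\|f\|_J^2\le Cd^6\rho^{-6}$.

For the lower bound on $\Lambda$, let $u$ be a unit direction of variance $\rho^2$, and take $f=\langle u,x-a\rangle^2$. Then $\|f\|_J^2\ge2$ by (9), while $\|f\|_{\theta^*}^2\le C\rho^4$ by F1.

Finally, suppose $\mathbb B(z,r)\subseteq S$ with $r\le1$. On this ball, $p\ge e^{-1-|z|^2}\sup p$. Apply Lemma 2 with $L=d+|z|^2$ to $f=\langle u,x\rangle$. It gives $1\le C(L/r)\rho$. ∎

### G. Proof of Corollary 1

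Use $n_1=\lceil Ck/\epsilon\rceil$ samples to form the smallest set $\hat S$ with the given normals that contains them. Then $\hat S\subseteq S$. By exchangeability, the missing mass $\beta=P_{\theta^*}(S\setminus\hat S)$ has mean at most $k/(n_1+1)$. So $\beta\le c\epsilon$ with probability $0.99$.

Among $2n$ further samples, at least $n$ then fall in $\hat S$ with probability $0.99$. These are independent draws from $N_{\theta^*}$ conditioned on the known convex set $\hat S$. This law is within total variation $\beta$ of $P_{\theta^*}$, so Theorem 3 gives the first claim.

By Cauchy–Schwarz and F1, every quadratic $f$, including any constant term, satisfies

$$\mathbb E_{P_{\theta^*}}[f^2\mathbf 1_{\hat S}]\ge(1-C\sqrt\beta)\,\mathbb E_{P_{\theta^*}}f^2.$$

Minimizing over the constant term shows that replacing $S$ by $\hat S$ at most halves $H$. So $D$ and $\Lambda$ at most double, and Theorem 4(i) gives the second claim. ∎

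### H. Proof of Proposition 1

We adapt the random thinning that Daskalakis et al. (2018) used for unknown sets. Let the algorithm use $n$ samples and at most $q$ queries.

For $j\in\{0,1\}$, let $N_j=\mathcal N(j,1)$, with parameter $\theta^{(j)}$. Split $[0,1]$ into $k$ equal cells. Include each cell $I$ in $S$ independently, with probability $2\alpha/(kN_j(I))\le9\alpha$.

Let $k\to\infty$. By the law of large numbers and monotonicity, $N_j(S\cap[0,t])\to2\alpha t$ in probability, uniformly in $t$. So the survival probability exceeds $\alpha$ with probability $1-o(1)$. The distribution function of the truncated law also converges uniformly to that of the uniform law.

Consider a second experiment. Choose $n$ cells uniformly and independently, and draw one point from $N_j$ conditioned on each. Then add these cells to an independent copy of $S$. When the cells are distinct, the likelihood ratio between the two experiments is $(N_j(S)/2\alpha)^n$, which tends to $1$ in probability. The experiments are therefore within total variation $o(1)$.

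In the second experiment, the sample is within $o(1)$ of a uniform sample. Except with probability $9\alpha q$, the oracle answers "yes" exactly on those queries that lie in sampled cells. Hence the laws of $\hat\theta$ under $j=0$ and $j=1$ differ by at most $18\alpha q+o(1)$.

Let $E_j$ be the set of $\theta$ such that $\theta-\theta^{(j)}$ is within $0.1$ of a constant on a subset of $[0,1]$ of length at least $0.9$. Since $\theta^{(1)}(x)-\theta^{(0)}(x)=x$, the sets $E_0$ and $E_1$ are disjoint.

If the algorithm succeeds and $c$ is small, the log-likelihood ratio $\ell$ between its output and the truth satisfies $P_{\theta^{(j)}}(|\ell|\le0.1)\ge0.95$. As $\ell$ is quadratic, $\{|\ell|\le0.1\}$ is a union of at most two intervals. The uniform convergence above then shows that $\hat\theta\in E_j$ with probability at least $0.9-o(1)$. It follows that $18\alpha q\ge0.8$, so $q\ge1/(25\alpha)$. ∎
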